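# Completeness and Cost Bounds for Macro Actions in Goal POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a goal POMDP with a fully observable component, deterministic moves of that component can be folded into macro actions. The completeness theorem of Warnquist, Kvarnström, and Doherty (2013) says that this preserves solvability under a connectivity condition. It gives no bound on cost. We remove the condition through a polynomial-time choice of macro actions, possibly several per action. We then bound the cost in *uniform* models, where move costs are known, each remaining action has the same cost and outcome probabilities wherever it is applicable, and its effects do not increase distances. Our selection strategies may use memory but do not inspect the hidden dynamics. For every undirected graph of moves and every $k\ge2$, the best worst-case cost ratio attainable with $k$ macro actions per action is $\Theta(1+\dim/\log k)$, where $\dim$ is the doubling dimension of the graph. For directed graphs, whenever ratio $\alpha$ is attainable with $k$ macro actions, a polynomial-time strategy attains $O(\alpha^2)$ with $O(k^2\log 2\Delta)$, where $\Delta$ is the aspect ratio of the graph.

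## Introduction

Many steps of a POMDP policy only bring the agent to a place where something useful can be done. A robot drives to a rock, or a mechanic removes a cover. Warnquist, Kvarnström, and Doherty (2013), henceforth WKD, call these steps *support actions*. They hide them from the solver by generating, for every other action, one macro action that first travels to its precondition.

Their Theorem 2 states that a solvable problem remains solvable, provided that a connectivity condition holds along an optimal policy. Problems with irreversible moves can violate this condition. Even when it holds, the cost can grow by an arbitrary factor. Let the agent start at $0$ on a line with nodes $-2,0,1$, and let it have to alternate between actions with preconditions $\{-2,1\}$ and $\{-2,0\}$. Travelling to the nearest suitable node costs $1$ per action, whereas travelling to $-2$ costs $2$ in total.

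Offering one macro action for every node of the precondition avoids both problems, but it can multiply the branching factor by the number $n$ of nodes. We study what can be guaranteed with fewer.

- **Completeness.** Solvability can be preserved without any connectivity condition. Our strategy uses a single macro action per action whenever that can suffice for all hidden dynamics (Theorem 1).
- **Undirected graphs.** For uniform models, we determine the best cost ratio up to an absolute constant, for each individual graph and each $k\ge2$ (Theorems 2 and 3). On grids of any size, two macro actions per action give a constant ratio.
- **Directed graphs.** For uniform models, we come within a square of the best ratio while using $O(k^2\log 2\Delta)$ macro actions in place of $k$ (Theorem 4 and Corollary 2).

The last two results use strategies with memory. Theorem 5 gives bounds without memory, using more macro actions. No bound depends on the horizon, the number of hidden states, or the transition probabilities.

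## Problem Formulation

We consider finite goal POMDPs (Bonet and Geffner 2009) with mixed observability (Ong et al. 2010). A non-goal state is a pair $(x,h)$. The *node* $x\in X$ is fully observable, $|X|=n$, and $h\in H$ is hidden. The initial belief $b_0$ consists of a node $x_0$ and a distribution on $H$.

Costs are positive outside the goal, and the goal is absorbing and free. We let the observation *done* announce the goal. This changes no costs, since behavior after reaching the goal is immaterial. The optimal expected cost is $V^*(b_0)$, and the model is *solvable* if this is finite.

**Representation.** A *support action* changes $x$ deterministically, leaves $h$ unchanged, gives no observation, and does not reach the goal. These actions form the directed *support graph* $G$ on $X$, which has positive edge lengths and at least one edge between distinct nodes. Let $d(x,y)\in[0,\infty]$ be the distance from $x$ to $y$, and let $B(s,r)=\{v:d(s,v)\le r\}$. The smallest and largest nonzero finite distances are $d_{\min}$ and $d_{\max}$, and $\Delta=d_{\max}/d_{\min}$.

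Every other action $a$ is *relevant* and has a precondition $P_a\subseteq X$. In a state $(x,h)$ with $x\in P_a$, it costs $c_a(x,h)$ and draws an outcome from $K_a(\cdot\mid x,h)$. The outcome is either *done* or a pair $(z,h')$. In the latter case $z$ is observed and the new state is $(e_{a,z}(x),h')$, where $e_{a,z}:X\to X$ is the *effect*. We require that the set of possible outcomes be the same for all $x\in P_a$, for each $h$.

This is the setting of WKD with two adjustments. Their similarity condition is stated variable by variable, whereas we impose it on joint outcomes, which is the form their Lemma 2 uses. Also, an action that is irrelevant only in some beliefs is treated here as relevant in all of them. Any model can be put in our form by splitting actions, if necessary down to singleton preconditions with the new node included in the observation.

**Definition 1** (Uniform Model). A model is *uniform* if:

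- (U1) the cost of a support action is the length of its edge, regardless of $h$;
- (U2) $K_a$ and $c_a$ do not depend on $x\in P_a$;
- (U3) $d(e_{a,z}(x),e_{a,z}(y))\le d(x,y)$ for all $a,z$ and all $x,y\in X$.

Identity effects and constant effects satisfy (U3). Splitting actions can always establish (U2) and (U3), at the price of more actions.

**Definition 2** (Selection Strategy). A *macro action* for $a$ follows a shortest path from the current node to an *endpoint* $y\in P_a$ and then performs $a$. The *visible part* of a model consists of $G$, $x_0$, the preconditions and the effects. The rest is the *hidden part*.

A *selection strategy* $T$ lists finitely many macro actions for each relevant action. The lists are a function of the visible part, the list entries chosen so far, and the observations. Entries may share an endpoint and still count separately, since $T$ may remember which was chosen. A *$k$-strategy* lists at most $k$ entries per action. A strategy is *memoryless* if the history affects its lists only through the current node.

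Let $V_T(b_0)$ be the optimal expected cost using only listed macro actions, where getting stuck has infinite cost. The *ratio* of $T$ on $G$ is the supremum of $V_T(b_0)/V^*(b_0)$ over all solvable uniform models with support graph $G$. Let $\alpha(G,k)\ge1$ be the infimum of this ratio over $k$-strategies.

A countable-state MDP with finite action sets and nonnegative costs has an optimal policy that is deterministic and stationary (Strauch 1966). Thus $V^*$ is attained by a function of the belief. Likewise, $V_T$ is attained by a function of the belief and the memory of $T$, if any. To bound $V_T$ it therefore suffices to exhibit a randomized, history-dependent policy.

## Selecting Macro Actions

We begin with solvability. We then introduce the graph parameters that govern cost, prove lower bounds in terms of them, and construct strategies that approach those bounds.

Let $E(x,a)=\{v\in P_a:d(x,v)<\infty\}$ be the set of available endpoints.

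**Definition 3** (Simulation). A relation $\mathcal R$ on $X$ is a *simulation* if, for all $(x,x')\in\mathcal R$, all $a$ and all $v\in E(x',a)$, there is $y\in E(x,a)$ with $(e_{a,z}(y),e_{a,z}(v))\in\mathcal R$ for every $z$. Let $\succeq$ be the largest simulation. Write $y\succeq_a v$ if $e_{a,z}(y)\succeq e_{a,z}(v)$ for every $z$.

The identity is a simulation, and simulations are closed under union and composition. Hence $\succeq$ and $\succeq_a$ are preorders. They can be computed in polynomial time by repeatedly deleting violating pairs from $X\times X$. Let $T_0$ be the memoryless strategy that lists one endpoint from each maximal equivalence class of $(E(x,a),\succeq_a)$.

We will repeatedly use a simple kind of hidden part. The *script* $a_1,z_1,\dots,a_m,z_m,a_{m+1}$ has hidden values $1,\dots,m+1$ and an inescapable trap, and it starts at $1$. At value $i\le m$, action $a_i$ has outcome $(z_i,i+1)$. At value $m+1$, action $a_{m+1}$ has outcome *done*. Every other relevant action leads to the trap. All relevant actions cost $\eta>0$.

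**Theorem 1** (Completeness). The following hold whether or not the model is uniform.

1. If $V^*(b_0)<\infty$, then some policy mapping beliefs to macro actions of $T_0$ has finite expected cost.
2. Fix a visible part. If some $1$-strategy preserves solvability for all hidden parts, then $T_0$ lists at most one macro action per action throughout every execution.
3. If (U3) holds, the endpoints in each list of $T_0$ are mutually unreachable in $G$.

*Proof.* (1) Let $\pi$ be a deterministic primitive policy of finite cost. It reaches the goal almost surely, because costs are bounded away from zero. A *decision point* is the start, or the moment after a relevant action whose outcome is not *done*.

Let $W$ consist of the pairs $(x,S)$ that have a *witness*. A witness is a positive-probability history of $\pi$ that ends in a decision point at a node $x'\preceq x$, with $S$ as the set of possible hidden values. The initial pair is in $W$.

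Let $S_{a,z}$ be the set of possible hidden values after performing $a$ from $S$ and observing $z$. This set does not depend on the endpoint. Call a listed macro action for $a$ with endpoint $y$ *safe* at $(x,S)$ if $(e_{a,z}(y),S_{a,z})\in W$ whenever $S_{a,z}\ne\emptyset$.

Take $(x,S)\in W$ with a witness at $x'$. Since $\pi$ has finite cost, it next walks to some $v$ and performs some relevant action $a$. As $x\succeq x'$, some member of $E(x,a)$ dominates $v$ under $\succeq_a$. Hence so does a listed endpoint. The corresponding macro action is safe, with the extended histories of $\pi$ as witnesses.

Now fix $h\in S$. Conditional on the witness and on $h$, the policy $\pi$ reaches the goal through some finite sequence of outcomes of positive probability. Repeating the preceding step along that sequence gives safe macro actions under which the same outcomes have positive probability.

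Choose uniformly at random among the safe macro actions. The triples $(x,S,h)$ with $(x,S)\in W$ and $h\in S$, together with the goal, then form a finite Markov chain in which every state can reach the goal. The expected number of macro actions is finite, and their costs are bounded. Thus $V_{T_0}(b_0)<\infty$.

(2) Let $T$ be such a $1$-strategy. Suppose that a word $\omega=a_1,z_1,\dots,a_m,z_m$ can be executed from $x_0$ by inserting support actions. Applying the hypothesis to the script that ends with $a_m$ shows that $T$ can also execute $\omega$. It does so in a unique way, ending at a node $x(\omega)$. For the empty word, $x(\omega)=x_0$. Let $\mathcal R$ contain the pairs $(x(\omega),x')$ such that some execution of $\omega$ ends at $x'$.

Take such a pair and $v\in E(x',a)$. The script $\omega,a$ is solvable, so after $\omega$ the strategy $T$ lists an endpoint $y$ for $a$. This endpoint does not depend on $v$. The words $\omega,a,z$ give $(e_{a,z}(y),e_{a,z}(v))\in\mathcal R$ for every $z$. Hence $\mathcal R$ is a simulation and $y\succeq_a v$. Taking $x'=x(\omega)$ shows that $y$ is a greatest element of $E(x(\omega),a)$ whenever this set is nonempty.

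Assume inductively that after $\omega$ the strategy $T_0$ is at a node $\tilde x$ equivalent to $x(\omega)$ under $\succeq$. Every member of either of $E(\tilde x,a)$ and $E(x(\omega),a)$ is dominated by a member of the other. So either both sets are empty, or $E(\tilde x,a)$ has a greatest element equivalent to $y$. In the latter case $T_0$ lists exactly one endpoint, and the successor nodes are again equivalent.

(3) The relation $d(x,x')<\infty$ is a simulation, as one can take $y=v$. By (U3), $d(y,v)<\infty$ therefore implies $y\succeq_a v$. Distinct listed endpoints are incomparable. □

**Definition 4** (Packing Number). For $\lambda>0$, let $w_\lambda$ be the largest size of a set $Q$, contained in some ball $B(s,r)$ with $0<r<\infty$, such that $d(y,v)>\lambda r$ for all distinct $y,v\in Q$. Define $w_\infty$ by requiring $d(y,v)=\infty$ instead. Put $N=w_{1/8}$.

A pair at distance $d_{\min}$ shows that $2\le N\le n$. Under (U3), Theorem 1 says that $T_0$ is a $w_\infty$-strategy.

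For undirected $G$, let $2^{\dim}$ be the least number of balls of half the radius that suffices to cover any ball. Then
$$\dim\le\log_2N\le4\dim. \tag{1}$$
Indeed, a maximal packing of $B(s,r)$ covers it with radius $r/8$. Conversely, $2^{4\dim}$ balls of radius $r/16$ cover $B(s,r)$, and each contains at most one point of a packing.

In a directed graph a maximal packing need not cover in the required direction. The quasi-kernel argument of Chvátal and Lovász (1974) repairs this.

**Lemma 1.** Given $U\subseteq B(s,r)$ and $0<\lambda<\infty$, one can compute in polynomial time a set $\mathrm{cov}(U,r,\lambda)\subseteq U$ of size at most $w_\lambda$ which, for every $v\in U$, contains a node $y$ with $d(y,v)\le2\lambda r$.

*Proof.* The case $r=0$ is trivial. Otherwise draw an arc from $y$ to $v\neq y$ when $d(y,v)\le\lambda r$. We construct an independent set from which every node is reached by at most two arcs.

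Remove any node $y$ together with its out-neighbors, and recursively obtain a set $Q$ for the rest. If some member of $Q$ has an arc to $y$, return $Q$. Otherwise return $Q\cup\{y\}$. Both properties are preserved, and an independent set has size at most $w_\lambda$. □

Large packings limit what any strategy can achieve, regardless of its memory or running time.

**Theorem 2** (Lower Bounds). Let $T$ be a $k$-strategy on any graph $G$.

1. If $k<w_\lambda$ with $\lambda<\infty$, the ratio of $T$ exceeds $\lambda$. If $k<w_\infty$, then $T$ fails to preserve solvability.
2. For $0<\lambda<\infty$, the ratio of $T$ is at least $\frac\lambda2\lfloor\log_{5k^2}w_\lambda\rfloor$.

Both claims already hold for uniform models with identity effects and at most $2n$ relevant actions.

*Proof.* Let $Q\subseteq B(s,r)$ attain $w_\lambda$ and put $x_0=s$. We use a single observation besides *done*, and we name actions by their preconditions.

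(1) Take the actions $Q$ and $\{v\}$ for $v\in Q$. Some $v\in Q$ is missing from the initial list for $Q$. The script $Q,\{v\}$ has optimal cost at most $r+2\eta$. Under $T$ it costs at least $\min_{y\in Q\setminus\{v\}}d(y,v)$. This exceeds $\lambda r$, and it is infinite when $\lambda=\infty$. Take $\eta$ small.

(2) Put $\beta=5k^2$ and $m=\lfloor\log_\beta w_\lambda\rfloor$. We may assume $m\ge1$. Place $\beta^m$ points of $Q$ at the leaves of a complete $\beta$-ary tree. Each tree vertex defines an action whose precondition is the set of leaves below it. This fixes the visible part. A uniformly random root-to-leaf path gives a script $P_0\supset P_1\supset\dots\supset P_m$ with optimal cost at most $r+(m+1)\eta$.

Pad nonempty lists to length $k$, and fix the list positions chosen at steps $0,\dots,m-1$. The endpoint $y_{t-1}$, if defined, is then determined by $P_0,\dots,P_{t-1}$. Call step $t\ge1$ *free* if $y_{t-1}$ is defined and lies in $P_t$. Conditional on the past, this has probability at most $1/\beta$. So at least $m/2$ steps are free with probability at most $2^m\beta^{-m/2}$.

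A union bound over the $k^m$ choices of positions gives $(2k/\sqrt\beta)^m<1$. Hence for some script, every policy either fails or moves between distinct points of $Q$ more than $m/2$ times. It then pays at least $\lambda rm/2$. Let $\eta\to0$. □

In particular, the list size $w_\infty$ of $T_0$ under (U3) cannot be reduced on any graph.

For upper bounds we reduce planning to a tracking problem. A *trace* is a sequence $(a_t,v_t,z_t)_{t\ge1}$ with $v_t\in P_{a_t}$. Write $e_t=e_{a_t,z_t}$. We require the distances
$$\delta_1=d(x_0,v_1),\qquad \delta_{t+1}=d(e_t(v_t),v_{t+1})$$
to be finite. By (U3) and the triangle inequality, for every node $c$ and all $p\le t$,
$$d\big(e_{t-1}\circ\dots\circ e_p(c),\,v_t\big)\le d(c,v_p)+\delta_{p+1}+\dots+\delta_t. \tag{2}$$

**Definition 5** (Tracking). A *tracking rule* sees the trace up to $(a_t,v_t)$ and chooses a listed macro action for $a_t$. Let $y_t$ be its endpoint. Its starting node is $u_t$, where $u_1=x_0$ and $u_{t+1}=e_t(y_t)$. The rule has *factor* $\gamma\ge1$ if $\sum_t d(u_t,y_t)\le\gamma\sum_t\delta_t$ for every finite trace.

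**Lemma 2.** In a uniform model, if $T$ admits a tracking rule with factor $\gamma$, then $V_T(b_0)\le\gamma V^*(b_0)$.

*Proof.* Assume that the model is solvable, and let $\pi$ be an optimal deterministic primitive policy. Its $t$th relevant action $a_t$, and the node $v_t$ where it is performed, are determined by $z_1,\dots,z_{t-1}$. A macro policy can therefore compute $(a_t,v_t)$ from its own observations and apply the tracking rule.

By (U2) and induction on $t$, the relevant actions, hidden values and observations have the same joint law under both policies. Both thus terminate almost surely and pay the same expected amount for relevant actions. By (U1), $\pi$ pays at least $\sum_t\delta_t$ for support actions, while the macro policy pays at most $\gamma\sum_t\delta_t$. □

The strategy never sees $v_t$. It learns about $v_t$ only from the list entries that are chosen. Our strategies use these choices to maintain an *anchor*, a node that approximately follows $v_t$. The solver need not implement the tracking rule, which serves only to show that a good policy exists among the listed choices.

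**Theorem 3** (Reversible Graphs). Suppose that $d(y,x)\le\sigma d(x,y)$ for all $x,y$, where $\sigma\ge1$. For every $k\ge2$ there is a $k$-strategy, running in polynomial time per step, such that every uniform model on $G$ satisfies
$$V_T(b_0)\le4(\sigma+1)\big(\lceil\log_kN\rceil+4\big)\,V^*(b_0).$$

*Proof.* Put $L=\lceil\log_kN\rceil$.

*The strategy.* The first anchor is $s_1=x_0$. For action $a$, the strategy finds $y\in P_a$ minimizing $d(s_t,y)$. If $y$ is reachable, it lists $k$ copies of this macro action, labeled $0,\dots,k-1$. Write $r_t=d(s_t,y_t)$. Time is divided into phases, within which $s_{t+1}=e_t(s_t)$. Each phase has two stages.

The first stage begins with radius $R=0$ and at each step updates
$$R\leftarrow\min\{d_{\max},\max\{2R,r_t\}\}.$$
It ends at the first step $p$ at which a nonzero label is chosen. The strategy then computes $C=\mathrm{cov}(B(s_p,R),R,1/8)$, so that $|C|\le N\le k^L$.

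In the second stage, the next $L$ labels name a node $c\in C$. Unused names denote a default member. The next phase starts with the anchor $e_{p+L}\circ\dots\circ e_p(c)$.

*The rule.* End the first stage as soon as the updated radius satisfies $d(s_t,v_t)\le R$. Then name a node $c$ with $d(c,v_p)\le R/4$, which exists by Lemma 1.

*The cost.* Fix a finite trace. Let $D_j$ be the sum of $\delta_t$ over phase $j$, and let $M_j$ be the maximum of $d(s_t,v_t)$ over that phase. These maxima are finite by (2). Since $v_t\in P_{a_t}$, we have $r_t\le M_j$ throughout the phase.

At a step that does not end the first stage, the updated radius satisfies $R<d(s_t,v_t)\le\min\{M_j,d_{\max}\}$. The cap is therefore inactive, $r_t\le R$, and $R$ is at least twice its previous value. These steps contribute at most $2M_j$ to $\sum r_t$, and the radius at step $p$ is at most $2M_j$. The phase has at most $L+1$ other steps, so
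$$\sum_{t\text{ in phase }j}r_t\le(L+3)M_j. \tag{3}$$

Since $d(c,v_p)\le M_j/2$, inequality (2) gives
$$M_1\le D_1,\qquad M_{j+1}\le\tfrac12M_j+D_j+D_{j+1}.$$
Summing yields $\sum_jM_j\le4\sum_t\delta_t$.

The first move has length $r_1$. For later moves, (U3) and reversibility give
$$d(u_{t+1},y_{t+1})\le\sigma r_t+d(e_t(s_t),s_{t+1})+r_{t+1}.$$
The middle term is zero within a phase. At the end of phase $j$, its two arguments are the images of $s_p$ and $c$ under the same effects, so it is at most $d(s_p,c)\le2M_j$. In particular, all the required paths exist. By (3), the total travel is at most
$$\big((\sigma+1)(L+3)+2\big)\sum_jM_j\le4(\sigma+1)(L+4)\sum_t\delta_t.$$
Apply Lemma 2. □

**Corollary 1.** For every undirected graph $G$ and every $k\ge2$,
$$\max\Big\{1,\tfrac1{16}\lfloor\log_{5k^2}N\rfloor\Big\}\le\alpha(G,k)\le8\lceil\log_kN\rceil+32.$$
Hence $\alpha(G,k)=\Theta(1+\dim/\log k)$, with absolute constants.

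*Proof.* Use Theorem 2 with $\lambda=1/8$ and Theorem 3 with $\sigma=1$. The last claim follows from (1) and $5k^2\le k^5$. □

The proof of Theorem 3 lets the agent return to its anchor. With irreversible moves this may be impossible. The next strategy instead picks endpoints that are cheap to reach from both the anchor and the current node, and from which $v_t$ remains cheap to reach.

**Theorem 4** (Arbitrary Graphs). Let $G$ be any directed graph, let $1\le\lambda<\infty$, and let $q\ge2$ be an integer. Put $\ell=5+\lceil\log_2(\lambda\Delta)\rceil$. There is a $(q\ell w_\lambda)$-strategy, running in polynomial time per step, such that every uniform model on $G$ satisfies
$$V_T(b_0)\le64\lambda\lceil\log_qN\rceil\,V^*(b_0).$$

*Proof.* Put $L=\lceil\log_qN\rceil$. The *scales* are $0$ and the numbers $2^id_{\min}/(8\lambda)$ for $0\le i\le\lceil\log_2(8\lambda\Delta)\rceil$. There are $\ell$ of them.

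*The strategy.* The first anchor is $s_1=x_0$. For action $a$ and scale $r$, let
$$U_r=P_a\cap B(s_t,r)\cap B(u_t,8\lambda r).$$
List one entry for every combination of a scale $r$, an endpoint in $\mathrm{cov}(U_r,r,\lambda)$, and a digit in $\{0,\dots,q-1\}$. As $U_r\subseteq B(s_t,r)$, there are at most $q\ell w_\lambda$ entries. Let $r_t$ be the scale of the entry chosen at step $t$.

Time is divided into blocks of $L$ steps, within which $s_{t+1}=e_t(s_t)$. The digits of the block starting at step $p$ name a node $c\in\mathrm{cov}(B(s_p,r_p),r_p,1/8)$. The next block starts with the anchor $e_{p+L-1}\circ\dots\circ e_p(c)$.

*The rule.* Let
$$\tau_t=\max\Big\{d(s_t,v_t),\ \frac{d(u_t,v_t)}{8\lambda}\Big\}.$$
Choose the least scale $r_t\ge\tau_t$, so that $v_t\in U_{r_t}$. Choose an endpoint with $d(y_t,v_t)\le2\lambda r_t$, and digits naming a node $c$ with $d(c,v_p)\le r_p/4$. Both exist by Lemma 1.

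The bounds below show inductively that $\tau_t$ is finite. It is then either zero or in $[d_{\min}/(8\lambda),d_{\max}]$. Thus the scale exists and $r_t\le2\tau_t$.

*The cost.* Let $D_j$ be the sum of $\delta_t$ over block $j$, and let $R_j$ be the maximum of $r_t$ over that block. Put $D_0=R_0=r_0=0$. For $t$ in block $j$, (2) and (U3) give
$$d(s_t,v_t)\le\tfrac14R_{j-1}+D_{j-1}+D_j,\qquad d(u_t,v_t)\le2\lambda r_{t-1}+\delta_t.$$
With $A_j=\frac12R_{j-1}+2D_{j-1}+2D_j$, it follows that
$$r_t\le\max\big\{A_j,\ \tfrac12r_{t-1}+\tfrac14\delta_t\big\}.$$

At the first step of the block we have $r_{t-1}\le R_{j-1}$, so $r_t\le A_j$. At later steps, $r_{t-1}\le A_j$ and $\delta_t\le A_j/2$ again give $r_t\le A_j$. Hence $R_j\le A_j$, and summing gives $\sum_jR_j\le8\sum_t\delta_t$. Since $y_t\in U_{r_t}$,
$$\sum_td(u_t,y_t)\le8\lambda\sum_tr_t\le8\lambda L\sum_jR_j\le64\lambda L\sum_t\delta_t.$$
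Apply Lemma 2. □

**Corollary 2.** Suppose that some $k$-strategy, $k\ge2$, has finite ratio $\alpha$ on a directed graph $G$. With $q=k$ and $\lambda=\min\{\alpha,\Delta\}$, the strategy of Theorem 4 lists $O(k^2\log2\Delta)$ macro actions per action and has ratio
$$O\big(\alpha\cdot\min\{\alpha,\ 1+\log_kn\}\big).$$

*Proof.* Theorem 2(1) gives $w_\alpha\le k$ and $w_\infty\le k$. Moreover $w_\Delta=w_\infty$, because a ball containing two nodes has radius at least $d_{\min}$. Hence $w_\lambda\le k$ and $\ell=O(\log2\Delta)$. Theorem 2(2), with parameter $1/8$, gives $\log_kN\le5(16\alpha+1)$. Finally, $N\le n$. □

Memory can be avoided by listing more macro actions. The policy is then a function of the belief alone, as in WKD.

**Theorem 5** (Memoryless Strategies).

1. For every directed graph and $0<\varepsilon\le1/8$, there is a memoryless strategy with ratio at most $1+7\varepsilon$ that lists at most $w_\varepsilon(2+\lceil\log_{1+\varepsilon}\Delta\rceil)$ macro actions per action.
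2. Let $G$ be undirected and connected, let $q\ge2$ be an integer, and put $J=\lceil\log_qn\rceil$. One can sample a memoryless $(2(q-1)J+1)$-strategy $T$ such that $\mathbb E_T[V_T(b_0)]\le O(J\log n)V^*(b_0)$ in every uniform model on $G$ whose effects are identities or constants.

*Proof.* (1) Use the scales $0$ and $(1+\varepsilon)^id_{\min}$ for $0\le i\le\lceil\log_{1+\varepsilon}\Delta\rceil$. At node $u$, list $\mathrm{cov}(P_a\cap B(u,r),r,\varepsilon)$ for every scale $r$.

Put $g_t=d(u_t,v_t)$. The least scale $r\ge g_t$ supplies an endpoint with $d(u_t,y_t)\le(1+\varepsilon)g_t$ and $d(y_t,v_t)\le3\varepsilon g_t$. Thus $g_1=\delta_1$ and $g_{t+1}\le3\varepsilon g_t+\delta_{t+1}$. Summing gives the tracking factor $(1+\varepsilon)/(1-3\varepsilon)\le1+7\varepsilon$.

(2) Fakcharoenphol, Rao, and Talwar (2004) show how to sample nested partitions $(\Pi_i)_{i\in\mathbb Z}$ of an $n$-point metric with the following properties. The cells are singletons for small $i$, and there is one cell for large $i$. If $d'(x,y)=2^i$ for the least $i$ at which distinct $x,y$ share a cell, then $d\le d'$ and $\mathbb E\,d'(x,y)\le O(\log n)d(x,y)$.

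Number the nodes $1,\dots,n$ so that every cell is an interval. At node $u$, list $u$ itself if $u\in P_a$. For $0\le j<J$ and $1\le m<q$, also list the first node of $P_a$ at or after $u+mq^j$ and the last at or before $u-mq^j$, when they exist.

Let $C_i(v)$ be the cell of $\Pi_i$ containing $v$. Let $\nu_i(u,v)\le J$ be the number of base-$q$ digits of the gap $\min_{x\in C_i(v)}|x-u|$, where a zero gap has no digits. Define
$$\Phi(u,v)=\sum_{i\in\mathbb Z}2^{i+1}\nu_i(u,v).$$
If $d'(v,v')=2^i$, replacing $v$ by $v'$ changes only the terms below level $i$. It therefore increases $\Phi$ by at most $2Jd'(v,v')$.

Let $v\in P_a$ be the node to be tracked. If $u=v$, stay. Otherwise assume $u<v$ by symmetry, and let $i$ be the largest level with $u\notin C_i(v)$. Let $mq^j$ be the leading term of the gap at this level, and choose the first $y\in P_a$ at or after $u+mq^j$.

Then $u<y\le v$, so no gap increases and $y\in C_{i+1}(v)$. The gap at level $i$ falls below $q^j$, so $\nu_i$ decreases. Consequently
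$$d(u,y)\le2^{i+1}\le\Phi(u,v)-\Phi(y,v).$$

Initially $\Phi(x_0,x_0)=0$. An identity effect preserves $\Phi$, and a constant effect resets it to zero. The total travel is thus at most $2J$ times the length of the trace measured in $d'$. In the proof of Lemma 2, the law of the trace does not depend on the sampled partitions. Taking expectations completes the proof. □

## Examples

We evaluate the bounds on idealized versions of the graphs in the WKD benchmarks. In each case, actions are assumed to be split enough to make the model uniform. For a sensor whose accuracy depends on position, this means splitting by accuracy.

**Grid navigation.** A square grid with unit moves has $w_\varepsilon=O(\varepsilon^{-2})$ and $\Delta\le n$. Theorem 3 gives a constant ratio with two macro actions per action. Theorem 5 gives ratio $1+7\varepsilon$ without memory, using $O(\varepsilon^{-3}\log n)$ macro actions per action.

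**Navigation with headings.** Suppose the agent moves forward on the grid or turns by 45 degrees, each at unit cost. Any move can be undone in at most nine steps, so $\sigma\le9$. Each cell has eight nodes, and distances agree with grid distances up to constant factors and a constant additive term. Hence $N=O(1)$, and two macro actions again give a constant ratio.

**Disassembly.** With $m$ parts that can be removed and fitted independently at unit cost, $G$ is the $m$-cube. A Hamming ball of radius $m/8$ contains a $2^{-\Omega(m)}$ fraction of the cube, so greedy packing gives $N=2^{\Theta(m)}$. The best ratio with $k\ge2$ macro actions is therefore $\Theta(1+m/\log k)$.

## Related Work

Support actions, preconditions on the observable component, and the resulting macro actions are due to WKD. It is a familiar observation that nothing is lost when every endpoint is retained. Kemisetti, Shperberg, and Sung (2026) prove a version for temporal roadmaps. Other guarantees for macro actions rely on value estimates or the value of information (Hauskrecht et al. 1998; Flaspohler, Roy, and Fisher 2020; Kong and Indelman 2026). Our strategies use only the visible part of the model.

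The closest quantitative work concerns online computation with advice. Tracking is a form of set chasing, which is a special case of metrical task systems, and a choice among $k$ entries amounts to $\log_2k$ advice bits. Emek et al. (2011) prove that $b$ bits per request give ratio $\Theta(\log n/b)$ for task systems in the worst case over $n$-point metrics. Their advice may depend on the entire future. The idea of periodically communicating a reference position is theirs, and Sadek and Eliáš (2024) extend it to inexact predictions. For set chasing without an additive constant, Corollary 1 replaces $\log n$ by the doubling dimension and is tight on each metric. Our rules do not see the future, as a POMDP requires, and Theorem 4 also permits irreversible moves. Advice bounds for special metrics are known for the related $k$-server problem (Gupta, Kamali, and López-Ortiz 2013; Renault and Rosén 2015).

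Several other ingredients are borrowed. Random choice among safe actions is a standard way to obtain finite expected cost in POMDPs (Chatterjee et al. 2016). Torralba and Hoffmann (2015) use simulation for pruning in classical planning. Theorem 1(2) adapts the connection between simulation and history-determinism (Henzinger and Piterman 2006; Boker et al. 2024). The two stages in Theorem 3 resemble the zooming quantizers of Brockett and Liberzon (2000). Theorem 5 draws on navigating nets (Krauthgamer and Lee 2004) and on the finger tables of Chord (Stoica et al. 2001).

## Discussion

Some assumption like (U2) is necessary for a cost bound. Suppose that an action with identity effects has a reachable endpoint that a strategy initially omits. Let the action reach the goal with probability $1-\eta$ there and $1/2$ elsewhere. Let a failure cost $1/\eta$ to repair, and let all other relevant actions lead to a trap. The possible outcomes agree at all endpoints, yet the cost ratio diverges as $\eta\to0$.

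The memory in Theorems 3 and 4 can be modeled as one more fully observable variable. It has a description of polynomial size, since a composition of effects is a table with $n$ entries. If all effects are identities or constants, it takes only polynomially many values in $n$ and $\log\Delta$. It still enlarges the state space, and we have not measured the effect on solver running time.

Two questions remain open. For general directed graphs, a gap between $\alpha$ and $\alpha^2$ is left, together with the increase in list size. We also do not know whether memoryless strategies can match Theorem 3.

## Conclusion

Macro actions can be selected in polynomial time so that solvability is preserved without a connectivity condition. In uniform models, the loss in expected cost can also be bounded from the support graph alone. For undirected graphs and strategies with memory, the doubling dimension determines the trade-off between branching and cost up to a constant factor, for every $k\ge2$.
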